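# Non-Interior-Point Trajectories of $P_0$ Linear Complementarity Problems Can Settle Doubly Exponentially Late

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hotta and Yoshise proved that the trajectory of their Chen-Harker-Kanzow homotopy converges, as its parameter $\theta$ tends to $0$, for linear complementarity problems (LCPs) with a $P_0$-matrix, a feasible interior point and a properness property. We determine how late this convergence can begin. (a) In dimension $5m+4$ there is an LCP, with a $P_0\cap R_0$ matrix and integer data of absolute value at most $6$, whose central path stays within $O(\sqrt\theta)$ of one solution while $\theta$ decreases from an absolute constant to $2^{-2^m}$, but converges to another solution at distance $1$. (b) For $P_0\cap R_0$ matrices, approximating the limit of the central path within $1/3$ is PosSLP-hard. (c) Under the assumptions of Hotta and Yoshise, with rational data and a rational homotopy vector, the delay is at most doubly exponential in the dimension. (d) Under the same assumptions on the problem, a random starting point makes it singly exponential in a polynomial of the input length, with high probability.

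## 1 Introduction

Let $M$ be an $n\times n$ matrix and $q\in\mathbb R^n$. Our subject is the linear complementarity problem (LCP):

$$\begin{array}{ll}\text{Find}&(x,y)\in\mathbb R^{2n}\\ \text{such that}& y=Mx+q,\ (x,y)\ge0,\ x_iy_i=0\ (i=1,\dots,n).\end{array}$$

Building on the smoothing function of Chen and Harker [5] and Kanzow [13], Hotta and Yoshise [11] introduced the mapping $U(u,x,y):=(u,v,r)$ on $\mathbb R^n_+\times\mathbb R^{2n}$, where

$$v_i:=x_i+y_i-\sqrt{(x_i-y_i)^2+4u_i},\qquad r:=y-Mx-q.$$

Let $V$ be the set of values of $(v,r)$ taken on $\mathbb R^n_{++}\times\mathbb R^{2n}$. For the LCP, their main assumption (Condition 2.2 of [11]) reads as follows.

**Condition 1.1.**

(i) *$M\in P_0$, i.e., $M$ has no negative principal minor.*

(ii) *$Mx+q>0$ for some $x>0$.*

(iii) *Every compact subset of $\mathbb R^n_+\times V$ has a bounded preimage under $U$.*

It covers monotone problems satisfying (ii), by Lemma 2.3 of [11]. It also covers the class treated in [5, 13]:

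**Condition 1.2.** *$M\in P_0\cap R_0$. Here $M\in R_0$ means that $x\ge0$, $Mx\ge0$ and $x^TMx=0$ imply $x=0$.*

A starting point $\bar z\in\mathbb R^n_{++}\times\mathbb R^{2n}$ determines the vector $w=(u,v,r):=U(\bar z)$ and the trajectory

$$(\theta u,x(\theta),y(\theta)):=U^{-1}(\theta w),\qquad 0<\theta\le1.$$

The choice $w=(e,0,0)$ gives the central path. Theorem 3.3 (iv) of [11] says that $x(\theta)$ tends to a solution $x(0)$. We ask how far that assertion can be made quantitative. The problem $M=1$, $q=0$ shows that no general rate better than $\sqrt\theta$ is possible. We therefore define the *settling parameter*

$$\theta^*:=\sup\bigl\{\tau\in(0,1]:\ \|x(\theta)-x(0)\|\le\sqrt{\theta/\tau}\ \text{ for every }\theta\in(0,\tau]\bigr\},\tag{1}$$

with $\sup\emptyset:=0$.

Earlier work on such trajectories falls into two groups.

**Monotone and sufficient matrices:** Monteiro and Tsuchiya [16] described the limiting behavior in the monotone case. Stoer and Wechs [19] proved analyticity in $\sqrt\theta$ for sufficient matrices. Illés, Peng, Roos and Terlaky [12] gave explicit bounds that separate the variables on the central path into the orders $1$, $\sqrt\theta$ and $\theta$.

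**General $P_0$-matrices:** The convergence proof, due to Kojima, Megiddo and Noma [14] and adopted in [11], rests on real algebraic geometry and gives no estimate.

For rational data of length $L$, the thresholds that occur in LCP theory usually have the form $2^{-\mathrm{poly}(L)}$. We show that $\theta^*$ is an exception.

- Under Condition 1.2, one can have $\theta^*\le4\cdot2^{-2^m}$ on the central path of a problem with $n=5m+4$ and bounded integer data (Theorem 3.4). The same delay can be arranged for any prescribed starting point of moderate size for which $\bar z$ and $v$ are rational (Theorem 3.5).
- Under Condition 1.2, approximating the limit of the central path is PosSLP-hard (Theorem 3.6).
- Under Condition 1.1, $\theta^*\ge2^{-L'2^{O(n)}}$ whenever $(M,q,w)$ is rational of length $L'$ (Theorem 4.2). Thus the worst case of $\log\log(1/\theta^*)$ for central paths of problems with entries in $\{-6,\dots,6\}$ is $\Theta(n)$.
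- Under Condition 1.1 with rational $(M,q)$, a starting point drawn uniformly from $[1,2]^{3n}$ gives $\log(1/\theta^*)=O(n(L+\log(1/\delta)))$ with probability at least $1-\delta$ (Theorem 5.4).

So the freedom to choose the trajectory, which motivated [11], removes the delay if it is exercised at random. These results concern the trajectory and the solution it selects. They do not bound the work needed to find *some* solution, which is easy in our examples.

Our construction makes the central path perform repeated squaring. This is a familiar source of doubly exponential behavior and of PosSLP-hardness in nonlinear problems, such as semidefinite programming [20] and games with three or more players [9]; see also [3] for slowly converging semidefinite central paths. The ill-behaved central paths of [10] use nonlinear data, and those of [1] use linear data of exponential length. In our examples the data are linear and bounded, and the solution set is a union of polytopes. The path supplies only reciprocals, from which we obtain squares by partial fractions, in the spirit of Hua's classical identity.

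Section 2 rewrites the equations of the trajectory. Section 3 contains the examples. Section 4 gives the matching worst-case bound, and Section 5 treats random starting points.

Throughout, $\|\cdot\|$ is the maximum norm, $e$ is the vector of ones, and $\log$ is taken to base $2$ unless another base is shown. Quotients of vectors are componentwise. The numbers $c_0,c_1,c_2$ and the constants in $O(\cdot)$ are absolute unless stated otherwise. For rational $(M,q)$, its binary length is denoted by $L$; note that $L\ge n^2$.

## 2 The trajectory of the LCP

For $w=(u,v,r)$ with $u>0$, put

$$\xi:=x-\theta v/2,\qquad \eta:=y-\theta v/2,\qquad \rho:=r+(M-I)v/2.$$

By Lemma 1.4 of [11], the equation $U(\theta u,x,y)=\theta w$ is equivalent to

$$\eta=M\xi+q+\theta\rho,\qquad \xi_i\eta_i=\theta u_i\ \ (i=1,\dots,n),\qquad(\xi,\eta)>0.\tag{2}$$

We use Theorem 2.10 of [11]: under Condition 1.1, $U$ is a homeomorphism from $\mathbb R^n_{++}\times\mathbb R^{2n}$ onto $\mathbb R^n_{++}\times V$. In the linear case it yields a trajectory from every starting point.

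**Lemma 2.1.** *Assume Condition 1.1 and let $w\in\mathbb R^n_{++}\times V$. For each $\theta\in(0,1]$, the system (2) has a unique solution, and its Jacobian is nonsingular there. The solution is smooth, bounded and semialgebraic in $\theta$, and it tends to a solution of the LCP as $\theta\to0$.*

*Proof:* By (2) with $\theta=1$, we have $(v,r)\in V$ if and only if $M\xi+q+\rho>0$ for some $\xi>0$. Hence $V$ is convex and contains $0$. The segment $\{\theta w:0\le\theta\le1\}$ therefore lies in $\mathbb R^n_+\times V$. Existence and uniqueness follow from the homeomorphism, and boundedness follows from (iii) of Condition 1.1.

After eliminating $\eta$, the Jacobian is $\operatorname{diag}(\xi)(M+\operatorname{diag}(\eta/\xi))$. It is nonsingular because $M\in P_0$, which gives smoothness. Finally, a bounded semialgebraic curve has a limit, and by (2) this limit solves the LCP. ∎

**Lemma 2.2.**

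(i) *Condition 1.2 implies Condition 1.1, with $V=\mathbb R^{2n}$.*

(ii) *A block lower triangular matrix whose diagonal blocks are $(1)$ or $\begin{pmatrix}1&1\\1&1\end{pmatrix}$, up to positive scaling of the rows, satisfies Condition 1.2.*

*Proof:* (i): A matrix in $P_0\cap R_0$ is a $Q$-matrix (see Section 3.9 of [6]), so $Md>0$ for some $d>0$. Taking $\xi$ to be a large multiple of $d$ shows that $V=\mathbb R^{2n}$, and gives (ii) of Condition 1.1.

Suppose that $U(u^k,x^k,y^k)$ is bounded. Then so are $\min\{x^k,y^k\}$ and $y^k-Mx^k$. If $\|x^k\|\to\infty$, a limit point of $x^k/\|x^k\|$ contradicts $M\in R_0$.

(ii): Each diagonal block lies in $P_0\cap R_0$. A principal minor of the whole matrix is a product of principal minors of the blocks. A solution of the homogeneous LCP vanishes on the first block, hence on the second, and so on. ∎

## 3 A class of problems with delayed convergence

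Write $f(x):=Mx+q$. For $0<\theta\le\epsilon$, we call $x>0$ a *$(\theta,\epsilon)$-center* if

$$|\theta/x_i-f_i(x)|\le\epsilon\theta\quad\text{for every }i.\tag{3}$$

In particular, the point $x(\theta)$ of the central path is a $(\theta,\theta)$-center.

We build LCPs by appending modules. Each module has an *input* $s$, which is an affine function of earlier variables. We number the new variables and rows locally.

The *squaring module* has five variables, with rows

$$\begin{aligned}
&f_1=x_1-(2-2s),\qquad f_2=x_2-(2+2s),\qquad f_3=x_3-(2+s),\\
&f_4=x_4+x_5-(3+3s),\\
&f_5=f_4+f_1-f_2+f_3=x_1-x_2+x_3+x_4+x_5-5.
\end{aligned}$$

Its *output* is $1-x_5$.

The *switch module* has three variables, with rows

$$f_1=x_1,\qquad f_2=x_2+x_3-1,\qquad f_3=f_2+s-x_1.$$

We call its variable $x_2$ the *flag*. By Lemma 2.2, every LCP assembled from these modules satisfies Condition 1.2.

**Lemma 3.1.** *There is a constant $c_0\ge1$ with the following property. At a $(\theta,\epsilon)$-center with $\epsilon\le1/c_0$, the variables of a squaring module with input $|s|\le1/2$ are within $c_0\epsilon$ of*

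$$X(s):=\bigl(2-2s,\ 2+2s,\ 2+s,\ (1+s)(2+s),\ 1-s^2\bigr).$$

*In particular, the output is within $c_0\epsilon$ of $s^2$.*

*Proof:* All components of $X=X(s)$ lie in $[3/4,4]$, and partial fractions give

$$X_4+X_5=3+3s,\qquad \frac1{X_5}-\frac1{X_4}=\frac1{X_1}-\frac1{X_2}+\frac1{X_3}.\tag{4}$$

For $i\le3$, (3) gives $x_i\ge X_i-\epsilon\theta\ge1/2$, and then $x_i=X_i+O(\theta)$. Divide the identity $f_5-f_4=f_1-f_2+f_3$ by $\theta$. By (3) and (4),

$$\frac1{x_5}-\frac1{x_4}=\frac1{X_5}-\frac1{X_4}+O(\epsilon).\tag{5}$$

The fourth row gives $x_4+x_5\ge3/2-\epsilon\theta\ge1$. So one of $1/x_4$ and $1/x_5$ is at most $2$, and by (5) both are $O(1)$. The fourth row now gives $x_4+x_5=X_4+X_5+O(\theta)$, so $x_4$ and $x_5$ are also $O(1)$.

With $d_i:=x_i-X_i$, we have shown that

$$d_4+d_5=O(\epsilon),\qquad \frac{d_4}{x_4X_4}-\frac{d_5}{x_5X_5}=O(\epsilon).$$

Both denominators lie between positive absolute constants. Hence $d_4$ and $d_5$ are $O(\epsilon)$. ∎

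**Lemma 3.2.** *At a $(\theta,\epsilon)$-center with $\epsilon$ below an absolute constant, the variables of a switch module satisfy:*

(i) *$(x_1,x_2,x_3)=(0,0,1-s)+O(\sqrt\theta)$ if $s\le\frac12\sqrt\theta$;*

(ii) *$(x_1,x_2,x_3)=(0,1,0)+O(\sqrt\theta)$ if $s\ge\frac32\sqrt\theta$.*

*Proof:* The function $t\mapsto t-\theta/t$ has slope at least $1$ on $t>0$ and vanishes at $\sqrt\theta$. Thus $|x_1-\sqrt\theta|\le\epsilon\theta$, and

$$\bigl|\theta/x_3-\theta/x_2-(s-\sqrt\theta)\bigr|\le3\epsilon\theta.$$

Also $x_2+x_3\ge1-\epsilon\theta$.

In case (i) we get $\theta/x_2\ge\sqrt\theta/3$. So $x_2\le3\sqrt\theta$ and $x_3\ge1/2$. Then $f_3=O(\theta)$, which gives $x_3=1-s+O(\sqrt\theta)$.

In case (ii) we get $x_3\le3\sqrt\theta$ and $x_2\ge1/2$ in the same way. Then $f_2=O(\theta)$, which gives $x_2=1+O(\sqrt\theta)$. ∎

For $m\ge1$, define the problem $\mathrm{LCP}_m$ as follows. Begin with one variable $s_0$ and the row $4s_0-1$. Append $m$ squaring modules, the $k$th having input $s_{k-1}$ and output $s_k$. Finish with a switch module with input $s_m$. The dimension is $5m+4$, and all entries of $M$ and $q$ are integers in $[-6,6]$.

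Let $\sigma_k:=4^{-2^k}$. We single out two points.

- The point $x^*$ has $s_0=1/4$, the values $X(\sigma_{k-1})$ in the $k$th squaring module, and $(0,1,0)$ in the switch. Here all rows vanish except the last, which equals $\sigma_m>0$.
- The point $x^\circ$ is obtained from $x^*$ by moving the amount $\sigma_m$ from $x_4$ to $x_5$ in the last squaring module, so that $s_m=0$, and setting the switch to $(0,0,1)$. Here all rows vanish.

Both points are solutions, and $\|x^*-x^\circ\|=1$.

**Lemma 3.3.** *There is a constant $c_1$ such that every $(\theta,\epsilon)$-center $x$ of $\mathrm{LCP}_m$ with $\epsilon\le\sqrt\theta/c_1$ satisfies:*

(i) *$\|x-x^\circ\|\le c_1\sqrt\theta$ if $\theta\ge2^{-2^m}$;*

(ii) *$\|x-x^*\|\le c_1\sqrt\theta$ if $\sqrt\theta\le\sigma_m/2$.*

*Proof:* Since $\theta\le\epsilon$, we have $\sqrt\theta\le1/c_1$. For large $c_1$, the smallness assumptions of Lemmas 3.1 and 3.2 therefore hold, and $4c_0\epsilon\le\sqrt\theta/4\le1/4$.

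We claim that $|s_k-\sigma_k|\le4c_0\epsilon$ for every $k$. The first row gives $s_0\ge1/5$, and then $|s_0-1/4|\le2\theta$. If the claim holds for $k-1$, then $|s_{k-1}|\le1/2$, and Lemma 3.1 gives

$$|s_k-\sigma_k|\le c_0\epsilon+|s_{k-1}^2-\sigma_{k-1}^2|\le c_0\epsilon+\tfrac34\cdot4c_0\epsilon=4c_0\epsilon.$$

This proves the claim. By Lemma 3.1, all variables outside the switch are within $O(\epsilon)$ of their values in $x^*$. Moreover, $|s_m-\sigma_m|\le\sqrt\theta/4$.

In case (i) we have $\sigma_m\le\theta^2\le\sqrt\theta/4$, so $|s_m|\le\sqrt\theta/2$. In case (ii) we have $s_m\ge\frac32\sqrt\theta$. Lemma 3.2 gives the two assertions with a bound $O(\sqrt\theta)$ whose constant depends on neither $m$ nor $c_1$. ∎

We will use one consequence of definition (1):

$$\|x(\theta)-x(0)\|\ge1/2\quad\text{implies}\quad\theta^*\le4\theta.\tag{6}$$

**Theorem 3.4.** *The problem $\mathrm{LCP}_m$ has dimension $5m+4$, has integer data in $[-6,6]$, and satisfies Condition 1.2. Its central path converges to $x^*$, although*

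$$\|x(\theta)-x^\circ\|\le c_1\sqrt\theta\qquad\text{whenever }\ 2^{-2^m}\le\theta\le c_1^{-2}.$$

*In particular, $\theta^*\le4\cdot2^{-2^m}$ for all sufficiently large $m$.*

*Proof:* Apply Lemma 3.3 with $\epsilon=\theta$, and then (6) with $\theta=2^{-2^m}$. ∎

The central path plays no special role here. The next theorem covers, for example, the starting points $(e,0,0)$ and $(e,e,e)$.

**Theorem 3.5.** *There is a constant $c_2$ with the following property. Let $n=5m+5$, and let $\bar z=(u,\bar x,\bar y)\in\mathbb R^n_{++}\times\mathbb R^{2n}$ be a rational point at which $v$ is rational. Let $W\ge2$ bound $\|\bar z\|$ and all $1/u_i$. Then one can construct, in time polynomial in the length of $(\bar z,v)$, a rational LCP satisfying Condition 1.2 and an index $j$ such that the trajectory from $\bar z$ has*

$$x_j(0)=1,\qquad x_j(\theta)\le1/2\quad\text{whenever }\ 2^{-2^m}\le\theta\le W^{-c_2}.$$

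*In particular, $\theta^*\le4\cdot2^{-2^m}$ if $c_2\log W\le2^m$.*

*Proof:* Put $\bar\xi:=\bar x-v/2$ and $\bar\eta:=\bar y-v/2$. These vectors do not depend on the LCP. They satisfy $\bar\xi_i\bar\eta_i=u_i$, and their components lie in $[1/(3W^2),3W]$. For any LCP, the trajectory from $\bar z$ has $\rho=\bar\eta-M\bar\xi-q$.

Split each vector as $x=(x_0,x')\in\mathbb R\times\mathbb R^{n-1}$. Let $F$ be the affine mapping of $\mathrm{LCP}_m$, let $D:=\operatorname{diag}(u')$, and define

$$f(x):=\bigl(x_0+\bar\eta_0/2,\ \ DF(x')+x_0g\bigr),\qquad g:=\bigl(DF(\bar\xi')-\bar\eta'\bigr)/\bar\xi_0.$$

Condition 1.2 holds by Lemma 2.2. Each row of $F$ has boundedly many nonzero coefficients, so $\|g\|\le W^{O(1)}$.

The first equation of (2) is $\xi_0(\xi_0+\bar\eta_0/2+\theta\rho_0)=\theta\bar\xi_0\bar\eta_0$. Let $\theta\le W^{-c_2}$ with $c_2$ large. Then the second factor on the left is at least $\bar\eta_0/4$, so $\xi_0\le4\theta\bar\xi_0$. Substituting this back gives

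$$|\xi_0-2\theta\bar\xi_0|\le W^{O(1)}\theta^2.$$

By the choice of $g$, the remaining linear equations of (2) become

$$\eta'=DF(\xi')+(\xi_0-2\theta\bar\xi_0)\,g.$$

Since $\eta_i/u_i=\theta/\xi_i$, the vector $\xi'$ is a $(\theta,\epsilon)$-center of $\mathrm{LCP}_m$ with $\epsilon=W^{O(1)}\theta$. This is at most $\sqrt\theta/c_1$ if $c_2$ is large.

Let $j$ be the index of the flag. Since $x_j=\xi_j+\theta v_j/2$ and $|v_j|=O(W)$, Lemma 3.3 and (6) give the assertions. ∎

The problem PosSLP [2] asks whether the integer produced from $1$ by a given straight-line program with operations $+,-,\times$ is positive. The sum-of-square-roots problem can be solved in polynomial time with an oracle for PosSLP [2].

**Theorem 3.6.** *From a straight-line program one can construct in polynomial time a rational LCP satisfying Condition 1.2, and an index $j$, such that the central path has $x_j(0)=1$ if the output of the program is positive and $x_j(0)=0$ otherwise. Hence approximating $x(0)$ within $1/3$ is PosSLP-hard.*

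*Proof:* Say that an affine function of the variables *carries* a number $\alpha$ if it equals $\alpha+O(\theta)$ along the central path as $\theta\to0$. In this proof the constants may depend on the program. Appending modules does not change the central path of the earlier variables.

If $\alpha,\alpha'\in[-1/4,1/4]$ are carried, then Lemma 3.1 shows that two further squaring modules suffice to carry

$$\alpha\alpha'=\Bigl(\frac{\alpha+\alpha'}2\Bigr)^2-\Bigl(\frac{\alpha-\alpha'}2\Bigr)^2.$$

Represent each value of the program as a quotient $\alpha/\beta$ of carried numbers with $|\alpha|\le1/4$ and $0<\beta\le1/4$. For the value $1$, take $(1/4,1/4)$. For a product, take $(\alpha_1\alpha_2,\beta_1\beta_2)$. For a sum or difference, take $(\alpha_1\beta_2\pm\alpha_2\beta_1,\beta_1\beta_2)$. The bounds are preserved, and each operation uses at most six modules with coefficients of bounded length.

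Finally, append a switch whose input $s$ carries the last numerator $\alpha$. For small $\theta$ we have $s\ge\frac32\sqrt\theta$ if $\alpha>0$, and $s\le\frac12\sqrt\theta$ otherwise. By Lemma 3.2, the flag has the required limit. ∎

## 4 A matching bound for the worst case

We first show that $\theta^*>0$. The argument uses the fact that the central path equations of a $P$-matrix have one real solution for each sign pattern. Such counts are known for positive definite matrices [17] and for linear programs [8].

**Lemma 4.1.** *Assume Condition 1.1 and let $w\in\mathbb R^n_{++}\times V$. For small $\theta$, the vector $x(\theta)$ is given by a convergent power series in $\sqrt\theta$.*

*Proof:* By Lemma 2.1 and Puiseux's theorem, $\xi(\theta)=g(\theta^{1/p})$ for small $\theta$, where $p$ is a positive integer and $g(t)=\sum_{k\ge0}g_kt^k$ is a convergent series with real coefficients. By analytic continuation, $g(t)$ solves

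$$\xi_i(M\xi+q+\theta\rho)_i=\theta u_i\quad(i=1,\dots,n)\tag{7}$$

with $\theta=t^p$, for every small complex $t$. The Jacobian determinant at $g(t)$ is holomorphic in $t$ and nonzero for $t>0$. Hence it is nonzero for every small $t\ne0$.

Fix a small $t>0$, and put $\theta:=t^p$ and $\omega:=\exp(2\pi\sqrt{-1}/p)$. Then $g(\omega t)$ is a nonsingular complex solution of (7). Replace $M$ in (7) by $M+\epsilon I$ with $\epsilon>0$, keeping $\rho$ fixed. For small $\epsilon$, the new system has a nonsingular solution $\xi^\epsilon$ that tends to $g(\omega t)$ as $\epsilon\to0$.

For every diagonal sign matrix $\Sigma$, the matrix $\Sigma(M+\epsilon I)\Sigma$ is a $P$-matrix, so it satisfies Condition 1.2. Apply Lemmas 2.1 and 2.2 to this matrix, the vector $\Sigma(q+\theta\rho)$ and the homotopy vector $(\theta u,0,0)$. We obtain a vector $\xi'>0$ such that $\Sigma\xi'$ is a nonsingular solution of the new system.

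This gives $2^n$ distinct isolated real solutions of $n$ quadratic equations. By Bézout's inequality there are no other isolated solutions. So $\xi^\epsilon$ is real, and hence so is $g(\omega t)$.

Thus $\sum_kg_k\sin(2\pi k/p)\,t^k=0$ for all small $t>0$. It follows that $g_k=0$ unless $2k/p$ is an integer. ∎

We need the following case of effective quantifier elimination ([4], Theorem 14.16). Suppose that a subset of $\mathbb R$ is defined by a formula with one block of $k$ existential variables, using integer polynomials of bounded degree with coefficients of length at most $\ell$. Then it has a quantifier-free description by integer polynomials of degree $2^{O(k)}$ with coefficients of length $\ell\,2^{O(k)}$.

**Theorem 4.2.** *Assume Condition 1.1, and let $w\in\mathbb R^n_{++}\times V$. If $(M,q,w)$ is rational of length $L'$, then*

$$\log(1/\theta^*)\le L'\,2^{O(n)}.$$

*Proof:* Let $B$ be the set of $\tau\in(0,1]$ such that

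$$\tau\bigl(x_i(\theta)-x_i(\theta')\bigr)^2>\theta\quad\text{for some }i\text{ and some }0<\theta'<\theta\le\tau.$$

Letting $\theta'\to0$ shows that every $\tau\in(0,1]\setminus B$ belongs to the set in (1). So $\theta^*=1$ if $B$ is empty. Otherwise $\theta^*\ge\inf B$, and $\inf B>0$ by Lemma 4.1.

By (2), the set $B$ is defined by an existential formula in $O(n)$ variables, with polynomials of degree at most $3$ and coefficients of length $O(L')$. Its boundary point $\inf B$ is therefore a nonzero root of a nonzero integer polynomial with coefficients of length $L'2^{O(n)}$. Cauchy's bound on the roots gives the result. ∎

**Remark 4.3.** We may pad $\mathrm{LCP}_m$ to any larger dimension with rows $f_i=x_i$. Consider the central paths of $n$-dimensional problems with entries in $\{-6,\dots,6\}$. By Theorems 3.4 and 4.2, the largest value of $\log\log(1/\theta^*)$ lies between $n/5-O(1)$ and $O(n)$, under either Condition 1.1 or Condition 1.2.

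## 5 Trajectories from random starting points

In this section $(M,q)$ is rational and satisfies Condition 1.1. We fix $W\ge2$ and consider real vectors $w\in\mathbb R^n_{++}\times V$ with

$$u\in[1/W,W]^n,\qquad\|(v,r)\|\le W.\tag{8}$$

Put $\zeta:=(\xi,\eta)$ and $A:=(-M,\ I)$, so that $A\zeta(\theta)=q+\theta\rho$. We begin with some standard consequences of the rationality of the data.

**Lemma 5.1.** *There is a number $H\ge\max\{16,W\}$, with $\log H=O(L+\log W)$, such that $\|\rho\|\le H$ under (8) and the following assertions hold.*

(i) *For every $d\in\ker A$ and every index set $Z$, there is $d'\in\ker A$ with $d'_Z=d_Z$ and $\|d'\|\le H\|d_Z\|$.*

(ii) *Let $\zeta\ge0$ and $\|A\zeta-q\|\le\sigma\le1/H$. Then there is $\hat\zeta\ge0$ such that $A\hat\zeta=q$, $\|\hat\zeta-\zeta\|\le H\sigma$, and $\hat\zeta_k=0$ whenever $\zeta_k\le\sigma$. We call $\hat\zeta$ a rounding of $\zeta$ at level $\sigma$.*

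(iii) *If (8) holds and $\theta\le H^{-4}$, then $\theta H^{-3}\le\zeta_k(\theta)\le H^2$ for every $k$.*

*Proof:* All nonzero minors of the matrices below have absolute values between $2^{-O(L)}$ and $2^{O(L)}$ (see Chapter 3 of [18]).

(i): Take a basic solution of the consistent system $Ad'=0$, $d'_Z=d_Z$, and use Cramer's rule.

(ii): Let $Z:=\{k:\zeta_k\le\sigma\}$. Minimize $t$ subject to $\zeta'\ge0$, $\|A\zeta'-q\|\le t$ and $\zeta'_Z\le te$. The optimal value is at most $\sigma$. It is attained at a vertex, so it is either $0$ or at least $2^{-O(L)}$. For large $H$ it must be $0$. Thus the system $\hat\zeta\ge0$, $A\hat\zeta=q$, $\hat\zeta_Z=0$ is consistent. Hoffman's error bound, whose constant is $2^{O(L)}$ (see Chapter 10 of [18]), gives a solution within $H\sigma$ of $\zeta$.

(iii): The solution set of the LCP is bounded by Condition 1.1. It is a union of faces of $\{\zeta\ge0:A\zeta=q\}$, so we may assume that all solutions have norm at most $H$. Since $\min\{\xi_i,\eta_i\}\le H\sqrt\theta$, a rounding of $\zeta(\theta)$ at level $H\sqrt\theta$ is a solution. Hence $\|\zeta(\theta)\|\le H+1\le H^2$. The lower bound follows from $\xi_i\eta_i\ge\theta/H$. ∎

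For $\alpha\in\mathbb R^{2n}$, define $S\alpha\in\mathbb R^n$ by $(S\alpha)_i:=\alpha_i+\alpha_{n+i}$. For $\zeta>0$, put

$$\Gamma(\zeta):=\max\{\|d/\zeta\|:\ Ad=0,\ \|S(d/\zeta)\|\le1\}.$$

This number is finite because $M\in P_0$. It measures the relative change of the solution of (2) caused by a relative change of $u$.

The next lemma shows that a moderate value of $\Gamma$ at a single small parameter rules out any later switch. Its first step splits the variables at gaps in their magnitudes, a device borrowed from Vavasis and Ye [21].

**Lemma 5.2.** *Assume (8). Let $G\ge H$ and $\theta_0:=G^{-180n}$. If $\Gamma(\zeta(\theta_0))\le G$, then $\theta^*\ge\theta_0$.*

*Proof:* Put $K:=G^{18n}$, so that $\sqrt{\theta_0}=K^{-5}$.

*Step 1: only three magnitudes occur at $\theta_0$.* Write $\zeta=\zeta(\theta_0)$, $T:=90n$ and $t_k:=\log_G(\zeta_k/\sqrt{\theta_0})$. By (8) and Lemma 5.1 (iii),

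$$|t_i+t_{n+i}|\le1,\qquad -T-3\le t_k\le T+2.$$

The numbers within distance $5$ of some $|t_k|$ are covered by $n$ intervals of length $11$. We can therefore choose

$$\lambda_1\in[5,\ 5+12n],\qquad\lambda_2\in[T-5-12n,\ T-5]$$

at distance more than $5$ from every $|t_k|$.

For $\lambda\in\{\pm\lambda_1,\pm\lambda_2\}$, let $\zeta^\lambda$ be a rounding of $\zeta$ at level $\sqrt{\theta_0}\,G^\lambda$. This level lies in $[\theta_0G^5,G^{-5}]$, so Lemma 5.1 (ii) applies. The ratio $\zeta^\lambda_k/\zeta_k$ is $0$ if $t_k<\lambda$, and it is within $G^{-4}$ of $1$ if $t_k>\lambda$. Consequently, the vector

$$d:=\zeta^{\lambda_1}-\zeta^{\lambda_2}-\zeta^{-\lambda_2}+\zeta^{-\lambda_1}\in\ker A$$

satisfies $\|d/\zeta-\chi\|\le4G^{-4}$, where $\chi_k:=\operatorname{sign}t_k$ if $\lambda_1<|t_k|<\lambda_2$, and $\chi_k:=0$ otherwise.

Since $t_{n+i}$ is within $1$ of $-t_i$, the choice of $\lambda_1$ and $\lambda_2$ gives $S\chi=0$. Thus $\|S(d/\zeta)\|\le8G^{-4}$, and the assumption on $\Gamma$ gives $\|d/\zeta\|\le8G^{-3}$. It follows that $\|\chi\|<1$, that is, $\chi=0$.

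We may now define $\nu_k$ to be $0$, $1/2$ or $1$, according as $t_k>\lambda_2$, $|t_k|<\lambda_1$ or $t_k<-\lambda_2$. Then $S\nu=e$, and

$$G^{-17n}\le\zeta_k(\theta_0)/\theta_0^{\nu_k}\le G^{17n}.$$

Let $I_0$, $I_{1/2}$ and $I_1$ be the corresponding index sets. Call $\theta\in(0,\theta_0]$ *regular* if

$$\Bigl|\ln\frac{\zeta_k(\theta)}{\theta^{\nu_k}}-\ln\frac{\zeta_k(\theta_0)}{\theta_0^{\nu_k}}\Bigr|\le G^{-2}\quad\text{for every }k.\tag{9}$$

For regular $\theta$ we have $K^{-1}\le\zeta_k(\theta)/\theta^{\nu_k}\le K$.

*Step 2: $\Gamma(\zeta(\theta))\le2G$ for regular $\theta$.* Let $Ad=0$ and $\|d/\zeta(\theta)\|=1$, so that $|d_k|\le K\theta^{\nu_k}$.

By Lemma 5.1 (i), there is $a\in\ker A$ that agrees with $d$ on $I_1$ and has $\|a\|\le GK\theta$. Likewise, there is $b\in\ker A$ that agrees with $d-a$ on $I_{1/2}\cup I_1$ and has $\|b\|\le2GK\sqrt\theta$. Put $\gamma:=\theta_0/\theta\ge1$ and

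$$d':=(d-a-b)+\sqrt\gamma\,b+\gamma a\in\ker A.$$

The difference $d'_k-\gamma^{\nu_k}d_k$ equals $0$ on $I_1$, equals $(\gamma-\sqrt\gamma)a_k$ on $I_{1/2}$, and equals $(\sqrt\gamma-1)b_k+(\gamma-1)a_k$ on $I_0$. In every case,

$$\frac{|d'_k-\gamma^{\nu_k}d_k|}{\zeta_k(\theta_0)}\le3GK^2\sqrt{\theta_0}\le G^{-2}.$$

By (9), $\gamma^{\nu_k}d_k/\zeta_k(\theta_0)$ is within $2G^{-2}$ of $d_k/\zeta_k(\theta)$. Hence $\|d'/\zeta(\theta_0)-d/\zeta(\theta)\|\le3G^{-2}$. Applying $\Gamma(\zeta(\theta_0))\le G$ to $d'$, we obtain

$$1-3G^{-2}\le G\bigl(\|S(d/\zeta(\theta))\|+6G^{-2}\bigr).$$

Since $G\ge16$, this gives $\|S(d/\zeta(\theta))\|\ge1/(2G)$, as required.

*Step 3: the velocity at a regular $\theta$.* Write $\zeta=\zeta(\theta)$, and let $\zeta'$ and $\zeta''$ be roundings at the levels $K\theta$ and $K\sqrt\theta$. The first vanishes on $I_1$, and the second on $I_{1/2}\cup I_1$. So $h:=\zeta-(\zeta'+\zeta'')/2$ satisfies

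$$Ah=\theta\rho,\qquad\|h/\zeta-\nu\|\le GK^2\sqrt\theta.$$

Differentiating (2) gives $A(\theta\dot\zeta)=\theta\rho$ and $S(\theta\dot\zeta/\zeta)=e=S\nu$. We apply Step 2 to $\theta\dot\zeta-h\in\ker A$ and obtain

$$\|\theta\dot\zeta/\zeta-\nu\|\le(4G+1)GK^2\sqrt\theta\le K^3\sqrt\theta.\tag{10}$$

*Step 4: conclusion.* Suppose that every point of $[\theta,\theta_0]$ is regular. Integrating (10) bounds the left side of (9) by $2K^3\sqrt{\theta_0}=2K^{-2}<G^{-2}$. Since this inequality is strict, continuity shows that every $\theta\in(0,\theta_0]$ is regular.

For $k\in I_0$, (10) now gives $|\dot\zeta_k|\le K^4/\sqrt\theta$. For all other $k$ we have $\zeta_k\le K\sqrt\theta$. Since $x=\xi+\theta v/2$, we conclude that

$$\|x(\theta)-x(0)\|\le3K^4\sqrt\theta\le\sqrt{\theta/\theta_0}\qquad(0<\theta\le\theta_0).\qquad∎$$

It remains to show that $\Gamma$ is rarely large. We do so by averaging; see [7] for a different averaging argument about central paths. Let $\mu$ be the measure $du/(u_1\cdots u_n)$ on $[1/W,W]^n$.

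**Lemma 5.3.** *Fix $(v,r)\in V$ with $\|(v,r)\|\le W$, and fix $\theta\le H^{-4}$. Regarding $\zeta(\theta)$ as a function of $u$, we have*

$$\int\Gamma(\zeta(\theta))\,d\mu(u)\le n\bigl(8\ln(H^5/\theta)\bigr)^n.$$

*Proof:* Regard $\zeta=(\xi,M\xi+q+\theta\rho)$ as a function of $\xi$ on the open set where $\zeta>0$. The Jacobian of $\xi\mapsto\ln\zeta$ is the $2n\times n$ matrix

$$E:=\operatorname{diag}(\zeta)^{-1}\begin{pmatrix}I\\M\end{pmatrix}.$$

By Lemma 2.1, the map $\xi\mapsto\ln u=(\ln(\xi_i\eta_i/\theta))_i$ is a diffeomorphism onto $\mathbb R^n$. Its Jacobian is $J=SE$, and $\Gamma(\zeta)$ is the largest absolute row sum of $EJ^{-1}$.

By Cramer's rule, each entry of $(\det J)EJ^{-1}$ is the determinant of $J$ with one row replaced by a row of $E$. Each remaining row of $J$ is a sum of two rows of $E$. Expanding by multilinearity, we get

$$\Gamma(\zeta)\,|\det J|\le n2^n\sum_B|\det E_B|,$$

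where $B$ runs over the at most $4^n$ sets of $n$ rows.

Let $\Omega$ be the set of $\xi$ for which $u\in[1/W,W]^n$. A change of variables gives

$$\int\Gamma\,d\mu=\int_\Omega\Gamma\,|\det J|\,d\xi\le n2^n\sum_B\int_\Omega|\det E_B|\,d\xi.$$

If the affine map $\xi\mapsto\zeta_B$ is singular, the corresponding integral is zero. Otherwise $\xi\mapsto\ln\zeta_B$ is injective, and the integral is the volume of the image of $\Omega$. By Lemma 5.1 (iii), that image lies in a cube of side $\ln(H^5/\theta)$. ∎

For fixed $n$, the bound of Lemma 5.3 at $\theta_0=G^{-180n}$ is only a power of $\ln G$, whereas Lemma 5.2 tolerates $\Gamma$ as large as $G$. This leads to the main theorem of the section.

**Theorem 5.4.** *Let $(M,q)$ be rational of length $L$ and satisfy Condition 1.1, and let $\delta\in(0,1)$.*

(i) *Fix $(v,r)\in V$ with $\|(v,r)\|\le W$. For all $u\in[1/W,W]^n$ outside a set of $\mu$-measure at most $\delta$,*

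$$\log(1/\theta^*)=O\bigl(n(L+\log(W/\delta))\bigr).$$

(ii) *If the starting point $\bar z$ is uniformly distributed in $[1,2]^{3n}$, then with probability at least $1-\delta$,*

$$\log(1/\theta^*)=O\bigl(n(L+\log(1/\delta))\bigr).$$

*Proof:* (i): Let $G\ge H$ and $\theta_0=G^{-180n}$. We have $\ln(H^5/\theta_0)\le185n\ln G$ and $\ln G\le2nG^{1/(2n)}$. Lemma 5.3 and Markov's inequality give

$$\mu\{u:\Gamma(\zeta(\theta_0))>G\}\le\frac{n(1480\,n\ln G)^n}{G}\le\frac{n(2960\,n^2)^n}{\sqrt G}.$$

Choose $G:=\max\{H,\ n^2(2960n^2)^{2n}\delta^{-2}\}$. Then the right side is at most $\delta$, and $\log G=O(L+\log(W/\delta))$. Lemma 5.2 gives the assertion.

(ii): The Jacobian determinant of $U$ is $\det(D_x+D_yM)$, where $D_x$ and $D_y$ are the diagonal matrices with entries

$$1\mp\frac{x_i-y_i}{\sqrt{(x_i-y_i)^2+4u_i}}.$$

On $[1,2]^{3n}$ these entries are at least $1/2$. Since $M\in P_0$, the determinant is at least $\det D_x\ge2^{-n}$. As $U$ is injective, $w=U(\bar z)$ has density at most $2^n$.

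The pair $(v,r)$ lies in a box of volume at most

$$3^n\prod_i\Bigl(1+\sum_j|M_{ij}|\Bigr)=2^{O(L)},$$

and (8) holds with $W=2^{O(L)}$. On $[1,2]^n$, Lebesgue measure is at most $2^n\mu$.

Choose $G$ as in (i), with a number $\delta'$ in place of $\delta$. This choice does not depend on $(v,r)$. By Fubini's theorem, the event $\Gamma(\zeta(\theta_0))>G$ has probability at most $2^{O(L)}\delta'$. It suffices to take $\delta'=2^{-O(L)}\delta$ and apply Lemma 5.2. ∎

**Remark 5.5.** For monotone problems no randomization is needed. More generally, suppose that $M$ belongs to the class $P_*(\kappa)$ of [15]. This means that, for every $h$, the sum of the absolute values of the negative products $h_i(Mh)_i$ is at most $1+4\kappa$ times the sum of the positive ones.

Let $\alpha=(h,Mh)/\zeta(\theta)$ with $\|S\alpha\|\le1$. Then $h_i(Mh)_i=\theta u_i\alpha_i\alpha_{n+i}$ and $\alpha_i\alpha_{n+i}\le1/4$. Under (8), it follows that $-\alpha_i\alpha_{n+i}\le(1+4\kappa)nW^2/4$, and so

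$$\Gamma^2\le1+(1+4\kappa)nW^2/2.$$

Lemma 5.2 then gives $\log(1/\theta^*)=O(n(L+\log W+\log(1+\kappa)))$ for every $w$ satisfying (8). This is the behavior one expects from [12, 16, 19].

## 6 Concluding remarks

For linear problems with rational data, the convergence assertion of Hotta and Yoshise can be sharpened to the rate $\sqrt\theta$, but the point at which this rate takes hold depends strongly on the class of the matrix. For monotone problems and starting points of moderate size, $\log(1/\theta^*)$ is polynomial in the input length. For $P_0\cap R_0$ matrices it can be exponential in the dimension, even if the matrix is block triangular with positive semidefinite diagonal blocks of order at most two. Theorem 4.2 shows that this is the worst order of growth, and Theorem 5.4 shows that it occurs only for exceptional starting points.

Two questions remain. We have not determined the best coefficient of $n$ in Remark 4.3. We also do not know whether a starting point with a polynomial bound on $\log(1/\theta^*)$ can be computed from $(M,q)$ deterministically in polynomial time.
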